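# A Virial Proof of Dissipation Hardness in Globally Asymptotically Stable Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharjee proved that the worst-case retained energy fraction of a globally asymptotically stable quadratic system, with the dimension part of the input, is NP-hard to estimate within any fixed additive error below $1/2$, even given a strict quartic Lyapunov certificate. Halving time, least dissipated fraction and structured distance to loss of asymptotic stability are NP-hard to approximate within polynomial factors. We give a shorter proof with the same systems and constants. Differentiating the undamped energy twice produces a Lyapunov function whose positivity, decrease and decay rate all follow from one sum of squares. For asymptotically stable members of the underlying partially damped family, the resulting halving-time bound is linear, rather than quadratic, in the squared coefficient norm.

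## I. Introduction

In a partially damped system with an energy-conserving nonlinearity, energy must reach the damped coordinates before it can leave. A Lyapunov function can prove that it eventually does, which gives global asymptotic stability (GAS). Determining how long this takes is a separate problem.

For a trajectory $z(t)$, set

$$M_t=\max_{\|z(0)\|=1}\|z(t)\|^2,\qquad T_{1/2}=\inf\{t\ge0:M_t\le1/2\}.$$

These are the maximum retained energy fraction and the halving time, and $1-M_t$ is the least dissipated fraction. Bhattacharjee [1, Theorem 14] showed that all three are NP-hard to approximate for quadratic systems of growing dimension, even when a proof of GAS is supplied. We reprove that theorem in full.

### A. Related work

The only earlier proof we know is that of [1]. The hard systems and their parameters belong to the statement, and we keep them; their Boolean encoding goes back to Ahmadi [2]. We also take from [1] the cross term $y^\top q(x)$ in the Lyapunov function, the ideas of rounding and of a slow invariant plane, the rank-one distance argument and the final threshold tests. No result of [1] is assumed.

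Adding derivative terms to a weak Lyapunov function is a classical device [3]–[5], applied to degenerately damped chains in [6]. The name *virial identity* comes from mechanics, where one differentiates a moment of inertia twice. Squares combining position and velocity, and the time weight $t^2$, are familiar from damped second-order equations [7].

### B. Contributions

The Lyapunov function of [1] needs one residual polynomial for positivity and another for decrease, each paired with a Young inequality. An appendix then converts these estimates into sums of squares by three applications of Lagrange's identity.

We build the function on $X+\dot X$, where $X=\|x\|^2$ and $x$ is the undamped state. This choice has two effects. The derivative has no cubic term to absorb, and $X+\dot X=\|x+\dot x\|^2-\|\dot x\|^2$. The single term $\|\dot x\|^2$ is therefore the only obstruction to both positivity and decrease, and one application of Lagrange's identity removes it. The two Young inequalities, the second residual and the appendix disappear (Theorem 2). The same identities give a stronger decay bound than that of [1] in a few lines (Corollary 3).

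Two smaller steps also shorten. The slow trajectory is read off from a satisfying assignment, without a stationarity condition for minimizers. The rounding estimate is direct, with no preliminary bound keeping the homogenizing variable away from zero (Lemma 5). Theorem 6 is the main result. We do not revisit the $\forall\mathbb R$-completeness, perturbation or direct-damping results of [1].

### C. Preliminaries and notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $D$ for the Jacobian. A dot denotes differentiation along the vector field, so it maps polynomials to polynomials.

A polynomial $V$ is a *strict Lyapunov function* if it is positive definite and radially unbounded and $\dot V<0$ away from the origin. By Lyapunov's theorem, its existence implies that an equilibrium at the origin is GAS [8, Theorem 4.2]. A *certificate* consists of such a $V$, expressions for $V$ and $-\dot V$ as sums of squares (SOS) of rational polynomials with non-negative rational weights, and an explicit positive definite polynomial lower bound on $-\dot V$.

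Numbers are written in binary, and $\mathcal L$ is the length of the whole input, certificate included. A rational $J'$ is an additive-$\beta$ estimate of $J$ if $|J'-J|\le\beta$. It is an $\alpha$-approximation of $J>0$ if $J/\alpha\le J'\le\alpha J$, where $\alpha=\alpha(\mathcal L)\ge1$.

A ONE-IN-THREE formula is a list of clauses of three literals, with negations and repetitions allowed. It is *satisfiable* if some assignment makes exactly one literal occurrence true in every clause. Deciding this is NP-complete [9].

## II. Virial identity and Lyapunov certificate

Let $Q_1,\dots,Q_m$ be real symmetric $d\times d$ matrices and $q(x)=(x^\top Q_ix)_{i=1}^m$. The family studied in [1] has state $z=(x,y)\in\mathbb R^d\times\mathbb R^m$ and equations

$$\dot x=f:=-Dq(x)^\top y,\qquad \dot y=2q(x)-y. \tag{1}$$

Throughout,

$$X=\|x\|^2,\quad Y=\|y\|^2,\quad \rho=X+Y,\quad B=\sum_i\|Q_i\|_F^2,\quad \gamma=\gamma(q)=\min_{\|u\|=1}\|q(u)\|.$$

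We differentiate the total energy once and the undamped energy twice.

**Lemma 1.** *System (1) satisfies*

$$\dot\rho=-2Y,\qquad \ddot X+\dot X=4\|f\|^2-8\|q(x)\|^2. \tag{2}$$

*In particular, balls about the origin are forward invariant and solutions exist for all $t\ge0$.*

*Proof.* Since $Dq(x)x=2q(x)$, we have $\dot X=2x^\top f=-4y^\top q$. Adding $\dot Y=4y^\top q-2Y$ gives the first identity. Since $y^\top Dq=-f^\top$,

$$\ddot X=-4(2q-y)^\top q-4y^\top Dq\,f=-8\|q\|^2-\dot X+4\|f\|^2.\qquad\blacksquare$$

Only $\|f\|^2$ can make $X+\dot X$ increase. As $f$ is bilinear in $x$ and $y$, the decrease of a multiple of $\rho^2$ compensates for it. We put

$$b=4B+1,\qquad S=bXY-\|f\|^2,\qquad V=X+\dot X+b\rho+b\rho^2. \tag{3}$$

**Theorem 2 (Certificate).** *The polynomial $S$ is SOS, and the quartic $V$ satisfies*

$$V=b(\rho+X^2+XY+Y^2)+\|x+f\|^2+S, \tag{4}$$

$$-\dot V=8\|q(x)\|^2+2bY+4bY^2+4S. \tag{5}$$

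*For rational $Q_i$, both right sides are rational weighted SOS expressions computable in polynomial time. If $\gamma>0$, then $V$ is a strict Lyapunov function and system (1) is GAS.*

*Proof.* Let $w\in\mathbb R^{dm}$ list the products $x_ky_i$, so that $\|w\|^2=XY$. The coordinate $f_r=-2\sum_{i,k}(Q_i)_{rk}x_ky_i$ equals $g_r^\top w$ for a constant vector $g_r$, and $\sum_r\|g_r\|^2=4B$. Lagrange's identity for $\|g_r\|^2\|w\|^2-(g_r^\top w)^2$ gives

$$S=\|w\|^2+\sum_{r=1}^d\ \sum_{j<k}(g_{rj}w_k-g_{rk}w_j)^2 .$$

Equation (4) follows from $X+\dot X=\|x+f\|^2-\|f\|^2$. By (2), $\dot V=4\|f\|^2-8\|q\|^2-2bY-4b\rho Y$, which is (5). Both right sides consist of polynomially many explicit weighted squares. Finally, (4) gives $V\ge b\rho$, and (5) gives $-\dot V\ge8\gamma^2X^2+2bY$. $\blacksquare$

## III. Energy decay and distance to loss of GAS

The certificate already contains the decay rate.

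**Corollary 3 (Decay).** *If $\gamma>0$, then system (1) satisfies $M_t\le4b/(\gamma^2t)$ for all $t>0$. Hence $T_{1/2}\le8b/\gamma^2$.*

*Proof.* On the invariant unit ball, $S\ge0$ gives $\dot X=2x^\top f\le2\sqrt{bXY}\le b\rho$. Each of the four terms of $V$ in (3) is thus at most $b\rho$, so $V\le4b\rho$. Since $\gamma^2\le\|q(e_1)\|^2\le B\le b/2$, equation (5) gives $-\dot V\ge8\gamma^2(X^2+Y^2)\ge4\gamma^2\rho^2$. Therefore

$$\frac{d}{dt}(t^2V)\le8b\,(t\rho)-4\gamma^2(t\rho)^2\le\frac{4b^2}{\gamma^2}.$$

Integrate from $0$ to $t$ and use $V\ge b\rho$. $\blacksquare$

*Remark.* The bound in [1, Theorem 8] is $T_{1/2}\le64(B+1)^2/\min(\gamma,1/2)^2$, and that paper asks for a better dependence on $B$. Corollary 3 gives $T_{1/2}\le(32B+8)/\gamma^2$.

The next statement and its rank-one argument are from [1, Theorem 5]. It serves only to interpret $\gamma$.

**Corollary 4 (Distance).** *The least value of $(\sum_i\|P_i-Q_i\|_F^2)^{1/2}$, over real symmetric tuples $(P_i)$ whose system (1) is not GAS, is $\gamma(q)$.*

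*Proof.* A tuple without a unit common root gives GAS by Theorem 2. A tuple with such a root $u$ has the line of equilibria $(ru,0)$, so GAS fails. In that case $|q_i(u)|=|u^\top(Q_i-P_i)u|\le\|Q_i-P_i\|_F$, and the distance is at least $\gamma$. Equality holds for $P_i=Q_i-q_i(u)uu^\top$, with $u$ a unit minimizer of $\|q\|$. $\blacksquare$

## IV. Hardness of dissipation estimates

Let $\varphi$ be a ONE-IN-THREE formula of bit length $\ell$, with $n\ge1$ variables and $c$ clauses. After unused variables are discarded, $n+c=O(\ell)$. Take $d=n+1$ and $x=(h,a_1,\dots,a_n)$. Represent variable $i$ by $a_i$ and its negation by $h-a_i$, and let $L_{j1},L_{j2},L_{j3}$ represent the literals of clause $j$. The map $q_\varphi$ has components

$$q_i=a_i(a_i-h)\quad(i\le n),\qquad q_{n+j}=h(L_{j1}+L_{j2}+L_{j3}-h)\quad(j\le c). \tag{6}$$

**Lemma 5 (Gap).** *If $\varphi$ is satisfiable, then $\gamma(q_\varphi)=0$. Otherwise $\gamma(q_\varphi)\ge1/(8d)$.*

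*Proof.* If $\sigma\in\{0,1\}^n$ satisfies $\varphi$, then $q_\varphi(1,\sigma)=0$.

Suppose $\varphi$ is unsatisfiable. Fix any $x$ and put $\kappa=\|q_\varphi(x)\|$. Choose $\sigma_i\in\{0,1\}$ to minimize $|a_i-h\sigma_i|$. The number $|q_i(x)|$ is the product of the distances from $a_i$ to $0$ and to $h$, and the larger distance is at least $|h|/2$. Hence $|h|\,|a_i-h\sigma_i|\le2\kappa$.

The assignment $\sigma$ violates some clause $j$, so

$$h^2\le|q_{n+j}(h,h\sigma)|\le|q_{n+j}(x)|+3\cdot2\kappa\le7\kappa .$$

Summing $a_i^2\le a_i^2+(a_i-h)^2=h^2+2q_i(x)$ over $i\le n$ gives $X\le dh^2+2\sqrt n\,\kappa\le8d\kappa$. $\blacksquare$

We can now prove [1, Theorem 14], with its original parameters.

**Theorem 6 (Inapproximability).** *Given $\varphi$ and an integer $p\ge2$, let $B$ be the squared coefficient norm of $q=q_\varphi$, and set*

$$\mu_0=\frac1{(8d)^2},\quad \tau=\frac{64(B+2)^2}{\mu_0},\quad K=\lceil p/2\rceil,\quad \tau_p=K\tau,\quad \varepsilon=\frac1{8d\tau_p}.$$

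*Let $\widehat M_t$ and $T_{1/2}$ refer to system (1) with the map $\widehat q=(q,\varepsilon\|x\|^2)$.*

1. *The system is GAS. The number $\tau$ is an integer polynomially bounded in $\ell$. The field coefficients are rational, of magnitude at most six, with denominators dividing $4d\tau_p$. The system, the horizon $\tau_p$ and a quartic certificate are computable in time polynomial in $\ell+\log p$.*

2. *If $\varphi$ is satisfiable, then $\gamma(\widehat q)=\varepsilon$, $\widehat M_{\tau_p}\ge1-1/p$ and $T_{1/2}\ge4d^2\tau_p^2$.*

3. *If $\varphi$ is unsatisfiable, then $\gamma(\widehat q)\ge\sqrt{\mu_0}$, $\widehat M_{\tau_p}\le1/p$ and $T_{1/2}\le\tau$.*

*With the certificate included in the input, the following hold.*

4. *For fixed $p$ and fixed rational $0<\beta<1/2-1/p$, additive-$\beta$ estimation of $\widehat M_{\tau_p}$ is NP-hard. This covers all fixed rational $0<\beta<1/2$, whereas the constant $1/2$ is always an additive-$1/2$ estimate.*

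5. *Let $p$ be fixed, or let $p=\max(2,\ell^{r_0})$ for a fixed integer $r_0\ge0$. Then $\alpha$-approximation of $T_{1/2}$, $\gamma(\widehat q)$ or $1-\widehat M_{\tau_p}$ is NP-hard whenever, on all constructed inputs, $\alpha^2$ is less than $4d^2K^2\tau$, $\tau_p$ or $4d^2\tau_p$, respectively. For every $\alpha$ polynomially bounded in $\mathcal L$, some $r_0$ makes all three problems NP-hard.*

*Proof.* On the unit sphere $\|\widehat q\|^2=\|q\|^2+\varepsilon^2$, so

$$\gamma(\widehat q)^2=\gamma(q)^2+\varepsilon^2>0.$$

Together with Lemma 5, this proves the claims about $\gamma(\widehat q)$ in parts 2 and 3. The weight in (3) for $\widehat q$ is $\widehat b=4(B+d\varepsilon^2)+1\le4B+5$.

*Part 1.* The forms (6) have integer coefficients of magnitude at most three. Thus $4B$ and $\tau=(64d(B+2))^2$ are polynomially bounded integers. Apart from the damping coefficient $-1$, each field coefficient is, up to sign, once or twice a coefficient of $q$, or else $2\varepsilon=1/(4d\tau_p)$. Theorem 2 supplies GAS and the SOS expressions. The required lower bound on $-\dot V$ is $8\varepsilon^2X^2+2\widehat bY$, whose terms occur among the squares in (5).

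*Part 2.* Let $u$ be a unit root of $q$. On the plane $x=ru$, $y=(0,\dots,0,s)$, we have $\widehat q(x)=(0,\dots,0,\varepsilon r^2)$ and $f=-2\varepsilon sx$. The field is tangent to this plane, so the solution from $(u,0)$ stays in it. It obeys $\dot s=2\varepsilon r^2-s$ with $s(0)=0$ and $r^2\le1$. Hence $0\le s\le2\varepsilon$ and $\dot\rho=-2s^2\ge-8\varepsilon^2$, which gives $\widehat M_t\ge1-8\varepsilon^2t$. Consequently

$$1-\widehat M_{\tau_p}\le\frac1{8d^2\tau_p}\le\frac1p,\qquad T_{1/2}\ge\frac1{16\varepsilon^2}=4d^2\tau_p^2 .$$

*Part 3.* Corollary 3 gives

$$\widehat M_t\le\frac{16B+20}{\mu_0t}\le\frac{\tau}{2t}.$$

Take $t=\tau_p$ and $t=\tau$.

*Part 4.* By parts 2 and 3, an additive-$\beta$ estimate exceeds $1/2$ exactly when $\varphi$ is satisfiable. The last assertion holds because $0\le\widehat M_t\le1$.

*Part 5.* The three quantities are positive and finite. Indeed, Corollary 3 and $\dot\rho\ge-2\rho$ give $0<T_{1/2}<\infty$. A trajectory losing no energy on $[0,\tau_p]$ has $y\equiv0$, hence $\widehat q(x)=0$ and $x=0$, so $\widehat M_{\tau_p}<1$.

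By the bounds above, each quantity is at most $L$ in one case and at least $H$ in the other:

| Quantity | $L$ | $H$ | $H/L$ |
|---|---|---|---|
| $T_{1/2}$ | $\tau$ | $4d^2\tau_p^2$ | $4d^2K^2\tau$ |
| $\gamma(\widehat q)$ | $1/(8d\tau_p)$ | $1/(8d)$ | $\tau_p$ |
| $1-\widehat M_{\tau_p}$ | $1/(8d^2\tau_p)$ | $1/2$ | $4d^2\tau_p$ |

If $\alpha^2<H/L$, the square of an $\alpha$-approximation is below the rational number $LH$ in the first case and above it in the second. This decides $\varphi$.

Finally, let $\alpha$ be polynomially bounded in $\mathcal L$. By part 1, $\alpha^2=O((\ell+\log p)^k)$ for some $k$ independent of $p$. With $r_0>k$, we have $\alpha^2<p\le\tau_p\le H/L$ for all large $\ell$. The finitely many remaining formulas are settled by exhaustive search. $\blacksquare$

*Remark.* Rounding is needed only to match the instances of [1]. The proof of Theorem 6 applies to any polynomial-time encoding with bounded integer coefficients and the dichotomy of Lemma 5. One such encoding starts from ordinary 3SAT and follows Karp's clique reduction [10]. Take coordinates $h$ and $a_v$, one for each of the $3c$ literal occurrences, so $d=3c+1$. Use the form $\sum_{v\in j}a_v^2-h^2$ for each clause $j$, and $a_va_{v'}$ for each complementary pair of occurrences.

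For a satisfiable formula, setting $h$ and one true occurrence per clause to $1$, and all other coordinates to $0$, gives a root. For an unsatisfiable formula and any $x$, put $\kappa=\|q(x)\|$ and pick in each clause an occurrence with $3a_v^2\ge h^2-\kappa$. Two of these are complementary, so $3\kappa\ge h^2-\kappa$. Then $X\le h^2+c(h^2+\kappa)\le(5c+4)\kappa\le8d\kappa$. This encoding lowers the coefficient bound from six to two.

## V. Conclusion

For system (1), the virial identity reduces positivity, decrease and the decay rate of a quartic Lyapunov function to the single inequality $\|\dot x\|^2\le bXY$. Combined with an elementary gap estimate and one planar trajectory, it proves the inapproximability theorem of [1] with every constant intact.

**Future work.** We do not know whether the linear dependence on $B$ in Corollary 3 is necessary.
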